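# Maximizing Savings with a Sorting Buffer: A PTAS for Unit Profits and Unary Sizes, and a (2+ε)-Approximation in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting buffer of limited capacity reorders a sequence of items so that items of the same type become adjacent. We study the maximization variant, in which every eliminated type transition earns a profit. The best ratio previously known is 9, due to Bar-Yehuda and Laserson, and it holds for arbitrary item sizes and profits. We lower it to 2+ε in the same generality. For unit profits and sizes written in unary, which includes the original problem of Kohrt and Pruhs, we give a polynomial-time approximation scheme. Both algorithms are deterministic and use no extra buffer space. We also show that with sizes written in binary the problem is APX-hard, even for unit profits.

## 1 Introduction

Items of several types travel in a fixed order towards a service station, which needs a setup whenever the type changes. A random-access buffer in front of the station can hold some items back while later ones pass. The sorting buffers problem asks how best to use this buffer when the whole sequence is known in advance. One may count the transitions that remain or the transitions that are eliminated. The two objectives have the same optimal solutions but behave differently under approximation. This paper concerns the second.

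The standard example is a paint shop, where a small garage lets cars of one color be painted together. The same question arises when a file server groups requests by file, or when a renderer groups polygons by their attributes.

### 1.1 Our Contribution

Let n be the number of items and K the capacity of the buffer. Sizes are integers. For every fixed ε > 0 we prove the following.

- For arbitrary sizes and nonnegative profits there is a polynomial-time (2+ε)-approximation (Theorem 1). This is the setting of the 9-approximation in [1]. If all sizes are equal, the ratio is 1+ε (Corollary 1).
- For unit profits there is a (1+ε)-approximation that runs in time polynomial in n and K (Theorem 2). Hence maximizing the number of eliminated transitions admits a polynomial-time approximation scheme (PTAS). The degree of the polynomial grows very quickly with 1/ε.
- Unless P = NP, the running time in Theorem 2 cannot be made polynomial in n and log K (Theorem 3).

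We leave open whether Theorem 2 extends to arbitrary profits.

### 1.2 Previous Work

Räcke, Sohler and Westermann [3] introduced sorting buffers as an online minimization problem. The offline problem is strongly NP-hard [4, 5], and its minimization variant has a constant-factor approximation [6]. For the maximization variant, Kohrt and Pruhs [2] obtained the ratio 20. Bar-Yehuda and Laserson [1] improved it to 9 and allowed sizes and profits. We know of no later improvement. We use their terms *package*, *pair* and *color-saving* and their operation of deleting a pair. Our windows correspond to their clearance zones.

Several of our tools come from the study of unsplittable flow on a path. Section 3 adapts the large/small split and the rounding with alterations of Calinescu et al. [7]. Hierarchical decompositions guided by profit appear in [8], and creating slack by sacrificing tasks appears in [9]. Grandoni, Mömke and Wiese cast the problem as a one-player game solved by dynamic programming, and obtained a PTAS for it [10, 11]. We also use probabilistic counting in the spirit of Morris [12], and the shifting technique [13].

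The results on unsplittable flow do not apply directly, for two reasons. The space needed by one color-saving depends on which earlier savings of that color were made. Also, a saving can be made by storing all the *other* colors.

## 2 Preliminaries

This section describes feasible solutions by load constraints and reduces to instances with few packages of each color. Section 3 gives the (2+ε)-approximation. Section 4 presents a schema that turns a strategy in a game into a feasible solution. Section 5 exhibits a near-optimal strategy, which yields the approximation scheme. Section 6 proves the hardness result.

### 2.1 The Model

The input consists of packages 1, …, n. Package i has a color and a positive integer size s_i. An arriving package is either output at once or stored, and stored packages may be output at any time. The stored size may never exceed the integer K ≥ 1, and the buffer must end empty.

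Say that a package a ≤ t is *overtaken at t* if some package later than t is output before a. A permutation can be produced if and only if

(1) for every t, the packages overtaken at t have total size at most K.

The condition is necessary because these packages are all in the buffer when the first package later than t is output. For sufficiency, pass the left-to-right maxima of the permutation directly, store the other packages, and release each as early as the permutation allows. By (1) we may assume s_i ≤ K+1.

Let i⁺ and i⁻ be the next and the previous package with the color of i. *Pair i* is (i, i⁺). It is *saved*, or is a color-saving, if i⁺ is output immediately after i. A set of pairs is *feasible* if one permutation satisfying (1) saves all of them. Subsets of feasible sets are feasible.

**Problem 1 (Maximum Color-Savings with Profits).** Given a profit p_i ≥ 0 for each pair i, find a feasible set of maximum profit.

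**Problem 2 (Maximum Reduction of Color Changes).** Given packages of size 1, maximize the number of color changes in the input minus the number in the output.

Merging each maximal one-color block into a single package turns Problem 2 into Problem 1 with unit profits [1, Section 2.2]. In this case K may be assumed to be at most the length of the original input.

### 2.2 Observations About Feasible Solutions

*Edge t* joins packages t and t+1, and pair i *covers* the edges i, …, i⁺−1. A set X of pairs links the packages into maximal chains, called *runs*. Let e(a) be the last package in the run of a. If a < e(a), the *stay* of a has size s_a and covers the edges a, …, e(a)−1. We say that a is *held over* the pairs of its run from pair a onwards. There are |X| stays. The *load* ℓ_X(t) is the total size of the stays covering edge t.

A *window* (r,b), where r < b, consists of the edges r, …, b−1 and has the color of b. It represents a period during which the station waits for b. Given edge-disjoint windows, we define two quantities.

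- The *net load* ℓ′_X(t) is ℓ_X(t), except that if t lies in a window then stays of the window's color are not counted.
- If t is the first edge of a window (t,b), then J(t) is the total size of the packages strictly between t and b whose color differs from that of b. Otherwise J(t) = 0.

**Lemma 1.** A set X is feasible if and only if there are edge-disjoint windows (r,b), each with pair b not in X, such that

ℓ′_X(t) + J(t) ≤ K for every edge t.

Given the windows, the permutation can be found in polynomial time. For a feasible X the windows can be chosen so that, for each window (r,b), the run of b starts at or before r.

*Proof.* Suppose the windows exist. Output the runs contiguously, ordered by their last packages, with one exception: a run that ends strictly between r and b, for a window (r,b) of another color, is postponed until just after b.

If edge t is in no window, all runs ending by t precede all other runs. The size overtaken at t is then at most ℓ_X(t). If t is in a window (r,b), the runs ending by r come first, followed in input order by the remaining packages up to b of the window's color. The size overtaken at t is then at most ℓ′_X(r) + J(r). So (1) holds.

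Conversely, take a permutation that saves X. Each run is contiguous in it. Let ρ_1, ρ_2, … be the runs that contain a left-to-right maximum, let b_1 < b_2 < … be their last packages, and put b_0 = 0. Let r_k be the larger of b_{k−1} and the first package of ρ_k. Create the window (r_k,b_k) whenever r_k < b_k.

Every run other than ρ_k that ends after b_{k−1} is output after b_k. For b_{k−1} ≤ t < r_k, condition (1) at t therefore gives ℓ_X(t) ≤ K. If the window exists, condition (1) at b_k−1 gives ℓ′_X(r_k) + J(r_k) ≤ K. This sum also bounds the net load on the other edges of the window. ∎

### 2.3 Shortening the Colors

Fix an integer q ≥ 4, which will be of order 1/ε. Let L be the least power of two with L ≥ q³, and let γ = 1/(8qL). A package, or its stay, is *big* if its size exceeds γK, and *small* otherwise.

To *delete* pair i, give a new common color to i⁺ and all later packages of its color. This does not affect the feasibility of any set of other pairs. Number the pairs of each color consecutively, and delete those in one residue class modulo q. One of the q choices retains at least a 1−1/q fraction of the optimum, and our algorithms try all of them. In Sections 3–5 we therefore assume that **every color has at most q packages**.

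The small stays of one color now have total size at most qγK = K/(8L). Lemma 1 gives:

(2) in a feasible set, the small stays covering any edge have total size at most K + K/(8L).

## 3 Arbitrary Sizes and Profits

A set of pairs is *light* if all its stays are small. It is *heavy* if each of its runs with at least two packages starts with a big package. The algorithm is as follows.

1. Compute a most profitable feasible heavy set (Lemma 2).
2. Compute a feasible set that is nearly as profitable as the best feasible light set (Lemma 3).
3. Return the better of the two.

**Theorem 1.** For every fixed ε > 0, Problem 1 has a deterministic polynomial-time (2+ε)-approximation algorithm. Sizes and profits may be written in binary.

*Proof.* Split each run of an optimal set at its first big package. The pairs before the splits, together with the runs that have no big package, form a feasible light set. The other pairs form a feasible heavy set. One of the two has at least half the profit. Including the loss in Section 2.3, the algorithm earns at least (1−1/q)(1−3/q)/2 times the optimum. ∎

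### 3.1 Heavy Sets

**Lemma 2.** A most profitable feasible heavy set can be found in polynomial time.

*Proof.* By Lemma 1, at most 1/γ+1 runs of a feasible heavy set cross any edge. A state for edge t lists these runs, each by its first and last package, and the window containing t if there is one. There are n^{O(1/γ)} states. A state determines ℓ′_X(t) + J(t), and we keep the states where this is at most K.

In a transition from edge t−1 to edge t, runs and windows continue unless they end at t. A new run may start at t if t is big and belongs to no run of the old state. A new window may start at t if no window continues. If a window ends at t, pair t must not be saved. Each run earns its profit when it starts. By Lemma 1, a longest path through the states solves the problem. ∎

### 3.2 Light Sets

**Lemma 3.** In polynomial time one can find a feasible set whose profit is at least 1−3/q times that of every feasible light set.

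*Proof.* Put δ = 1/(8L). Introduce a variable y_{c,Y} ≥ 0 for each color c and each light set Y of its pairs. Maximize the total profit subject to

Σ_Y y_{c,Y} ≤ 1 for every color c, and Σ_{c,Y} y_{c,Y} ℓ_Y(t) ≤ (1+δ)K for every edge t.

By (2), the optimum LP of this program bounds the profit of every feasible light set.

Let each color c independently choose Y with probability (1−2/q)y_{c,Y}, and the empty set otherwise. For a pair i, let Z_i be the load that the other colors put on edge i. Then E[Z_i] ≤ (1−2/q+δ)K and Var[Z_i] ≤ δK·E[Z_i] ≤ δK². Remove every chosen pair i with Z_i > (1−δ)K.

The result is feasible without windows. Indeed, among the surviving pairs that cover an edge t, let i be the one that starts last. The others have different colors and also cover edge i. Removals only decrease loads, so the load on t is at most Z_i + δK ≤ K.

A removed pair has Z_i − E[Z_i] ≥ K/q. So the final profit is at least

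Σ_{i chosen} p_i (1 − q²(Z_i − E[Z_i])²/K²).

Since Z_i is independent of whether i is chosen, this expression has expectation at least (1−2/q)(1−q²δ)LP ≥ (1−3/q)LP. Its conditional expectations involve only means and variances of independent sums. We can therefore fix the colors one at a time without decreasing the expectation. ∎

If all sizes are equal, then either every set is light or every set is heavy. This gives:

**Corollary 1.** Problem 1 with equal sizes and arbitrary profits has a PTAS.

## 4 A Game Schema

In this section and the next, all profits are 1, and OPT denotes the optimum after the colors have been shortened. By Lemma 1, all feasible sets of at most L pairs can be enumerated together with their windows. So we assume OPT ≥ L. Put

θ = L^{−5},  κ = θ^{2L²+1}/2,  λ = ⌈log(2nK)⌉.

Logarithms are binary. We use two more constants: a power of two Q, sufficiently large in terms of q, and an integer B, sufficiently large in terms of q and Q. The symbol c_q denotes a constant that depends on q but not on Q or B, and it may change between occurrences. Constants in O(·) may depend on all three.

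Our schema scans the input while remembering only O(λ) bits. These bits describe reservations of buffer space. Some reservations belong to individual packages. Others are shared by many packages, and their consumption is tracked by probabilistic counters.

### 4.1 The Tree

For t < t′, let f(t,t′) be the value of a 3-approximation on the subsequence t, …, t′, computed by Theorem 1. Define

μ(1) = 0,  μ(t′) = max_{t<t′} (μ(t) + f(t,t′)).

The function μ is nondecreasing, and OPT/3 ≤ μ(n) ≤ 2·OPT. For the upper bound, note that alternate intervals in the sum defining μ(n) are disjoint, so their solutions can be concatenated.

Let N/2 be the least power of two exceeding 3μ(n)/L. Then

OPT/L ≤ N ≤ 24·OPT/L ≤ n.

Take a complete binary tree with leaves 0, …, N−1. For a *shift* ξ ∈ {0, …, N/2−1}, place package t and edge t in the leaf x(t) = ⌊3μ(t)/L⌋ + ξ. Leaves may be empty. A node contains whatever its leaves contain, and |w| is the number of leaves of node w. A pair is *inside* w if both its packages are in w.

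If t < t′ are the first and last packages of w, then 3f(t,t′) ≤ 3(μ(t′)−μ(t)) < L|w|. Hence:

(3) a feasible set has fewer than L|w| pairs inside any node w.

The *node of pair i* is the lowest node w that contains i and i⁺. The pair is *cheap* if s_i|w| ≤ θK.

**Lemma 4.** Fewer than 4L|w| cheap pairs lie inside any node w.

*Proof.* Take a lowest counterexample w, and choose M = 4L|w| cheap pairs inside it. Let σ(u) be the sum of s_i over the chosen pairs i whose node is u. Then Σ_u σ(u)|u| ≤ MθK, and σ(w) ≤ 4LθK ≤ K.

Call u *blocked* if the sum of σ on the path from w to u exceeds K. The maximal blocked nodes are proper descendants of w, and together they have at most Mθ leaves. By the choice of w, at most 4LMθ < M/2 chosen pairs lie inside them.

Split the other chosen pairs by the parity of their rank within their color, and keep the larger part. No two of its pairs share a package, and their nodes are not blocked, so its load is at most K everywhere. It is therefore feasible and has more than L|w| pairs, contradicting (3). ∎

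### 4.2 Tickets and Labels

A *ticket* is a triple (h,a,i) of packages of one color such that h ≤ a ≤ i and i⁺ exists. It stands for room to hold a over pair i, and it covers the same edges as pair i. Its *anchor* is h, its *points* are h, i and i⁺, and its *size* is s_a. It is located *at* the lowest node containing h and i⁺. A color has at most q³ ≤ L tickets.

Let D be the set of integers ⌊(1+κ)^j⌋, j ≥ 0, that are at most 2K+2. Then |D| ≤ c_q λ. The *rounded size* of a ticket is the least d ∈ D with d ≥ s_a, so d ≤ (1+κ)s_a. We classify a ticket at w in two ways.

- It is *cheap* if d|w| ≤ θK, and *expensive* otherwise.
- It is *exact* if |w| < Q, or if it is cheap and |w| < Qλ. Otherwise it is *pooled*.

If a ticket at w is pooled, so is every ticket for the same package a at w or at an ancestor of w. If a ticket (h,a,i) at w is cheap, then pair a is cheap and lies inside w. Since 4q² ≤ L, Lemma 4 gives:

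(4) there are at most L²|w| cheap tickets at w, and at most L²N in total.

A *grid* of w partitions its packages into intervals, called *cells*. A grid is *balanced* for M tickets if it has at most Q cells, each containing at most 3M/Q+1 of their points. Such a grid always exists, and we fix one by a greedy rule. If |w| ≥ Q, the *parts* of w are its Q descendants with |w|/Q leaves each. They define the *uniform* grid.

**Definition 1 (label).** A label of a node w has the following components.

1. A *list* of exact tickets at w. Each listed ticket carries a *mark*, which is a package of its color. If |w| < Q, the list has at most qLQ entries.
2. If w is a leaf, at most L³ edge-disjoint windows with both ends in w.
3. If |w| ≥ Q, an optional *pool*. A pool consists of thresholds lo(w) ≤ hi(w) in D ∪ {0}, an optional *explicit* grid with at most 2Q cells, a set of *open types*, and a number k_T ≥ 0 of *tokens* for each open type T.

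Types are defined as follows. If d|w| ≤ θK, the grid for (w,d) is the one balanced for all tickets at w of rounded size d. Otherwise it is the explicit grid if there is one, and the uniform grid if not. A *type* is a tuple (w,d,z_1,z_2,z_3), where d ∈ D, lo(w) < d ≤ hi(w), and z_1, z_2, z_3 are cells of the grid for (w,d).

A pooled ticket at a node with a pool is *free* if d ≤ lo(w), and *graded* if lo(w) < d ≤ hi(w). A graded ticket (h,a,i) belongs to the type whose three cells contain h, i and i⁺. A ticket is *open* if it is free or belongs to an open type. It is *available* if it is open or listed.

Labels reserve space as follows.

- Each listed or free ticket reserves its size on the edges it covers.
- Each token of type (w,d,z_1,z_2,z_3) reserves U_w·d on the edges t with min z_2 ≤ t < max z_3. Here U_w = ⌈|w|/(LBλ)⌉, and we also write U_T for this number.

On the edges of a window (r,b), the listed tickets with mark b are *exempt*.

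**Definition 2 (budget).** Along every path down from the root, the values lo(w) must be nondecreasing. The path may have at most Bλ types, B²λ tokens and B explicit grids.

We have U_w − 1 ≤ |w|/(LBλ). Summing the bound on types over all root-to-leaf paths therefore gives

(5) Σ_T (U_T − 1) ≤ N/L, where T ranges over all types in the tree.

### 4.3 Schema

When the scan reaches a package, it may have forgotten whether the preceding pair was saved. For this reason decisions are made only at certain packages, called heads. A head makes room for every earlier package that might still be held.

A *witness* for package i is an open ticket (h,a,i⁻) with s_a ≥ θs_i. A package with no witness is a *head*. A head g *commands* itself and the longest sequence g⁺, g⁺⁺, … in which every package has a witness with anchor at most g. The members of this sequence are not heads, so no package is commanded twice.

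The game has one player, who does the following for g = 1, …, n.

1. Choose labels, within the budget, for the nodes whose first package is g.
2. Pass the *capacity test* if g < n: the non-exempt space reserved on edge g, plus J(g), must be at most K. Failure gives payoff −∞.
3. If g is a head, choose which pairs i to save among the packages i that g commands. Each saved pair earns 1−1/q, and two rules apply.
   - Pair i may not be saved if a ticket listed at a node containing g has mark i.
   - Let A_g consist of g and all a for which some ticket (h,a,g⁻) is available. For i > g, let A_i = A_{i⁻} ∪ {i} if pair i⁻ is saved, and A_i = {i} otherwise. Saving pair i *uses* the ticket (min(g,a), a, i) for every a ∈ A_i. All these tickets must be available.
4. For each graded ticket just used, say of type T, an independent coin shows a *hit* with probability 1/U_T. A hit spends one token of T. If none is left, it costs a fine of U_T instead.

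Spending tokens changes neither the reservations nor availability. The payoff is the earnings minus the fines.

Every reservation and ticket consulted at step g belongs to a node containing g. So the *state* need only consist of g, the labels already chosen for those nodes, and their numbers of unspent tokens.

**Lemma 5.** The maximum expected payoff V, and an optimal move in every state, can be computed in time (nK)^{O(1)}.

*Proof.* We count the states. A path has at most λ nodes. Its explicit grids, its windows and its lists at nodes with |w| < Q name O(1) packages, which gives n^{O(1)} choices.

All other lists on the path consist of cheap tickets at nodes with |w| < Qλ. By (4) there are O(λ) such tickets, so these lists and their marks have 2^{O(λ)} choices.

The thresholds lo form a monotone sequence of length at most λ in a set of size O(λ). The numbers of rounded sizes between lo and hi form a sequence of O(λ) nonnegative integers with sum O(λ). The same is true of the indicators of open types, and of the initial and the unspent token counts. Each of these sequences has 2^{O(λ)} choices, as does the set of nodes with pools or explicit grids.

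Thus there are polynomially many states and moves. A step tosses at most q² coins, so backward induction takes polynomial time. ∎

**Lemma 6.** A feasible set of at least V − N/2 pairs can be computed deterministically in time (nK)^{O(1)}.

*Proof.* For a type T, let Δ_T be its number of uses minus U_T times its number of hits. If U_T = 1 then Δ_T = 0. Put

Ψ = Σ_{T: U_T>1} Δ_T² / (2L(U_T−1)),

summing over all types created so far. A use changes Δ_T by an amount with mean 0 and variance U_T−1. A saved pair uses at most q tickets, so it raises Ψ by at most q/(2L) ≤ 1/q in expectation. The inequality of arithmetic and geometric means, together with (5), gives

(6) Σ_T |Δ_T| ≤ Ψ + N/2.

Let Y be the set of pairs saved so far, and let Π be the total fine. Consider the quantity |Y| − Π − Ψ plus the value of the current state. An optimal move does not decrease it in expectation. We play optimal moves, and after each one we select coin outcomes that do not decrease it. At the end, |Y| − Π − Ψ ≥ V.

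For every type T, remove from Y the pairs responsible for its uses beyond the first U_T·k_T. At most Π + Σ_T|Δ_T| pairs are removed. By (6), the remaining set X has at least V − N/2 pairs.

It remains to show that X is feasible. We first claim that A_i contains every package that Y holds over pair i. Among the pairs commanded by one head, this propagates by the definition of A_i. If g is a head and pair g⁻ was saved, then every a ∈ A_{g⁻} had an available ticket (h,a,g⁻), and so a ∈ A_g. The claim follows by induction.

No ticket is used twice. Hence, on every edge, each stay of X is accounted for by its own share of the reserved space.

Keep the windows (r,b) for which pair b is not in Y, and drop the others. In a kept window all exempt tickets have the window's color, so the capacity test implies the inequality of Lemma 1. It also implies the inequality on edges that were in no window.

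Now let (r,b) be a dropped window, so that some head g saved pair b. It suffices to show that no used ticket is exempt on it. Suppose a used ticket (h,a,i) with mark b covers one of its edges. Then r < i⁺ ≤ b. If g ≤ i, then g commands i and used this ticket itself. If g > i, then i⁺ ≤ g ≤ b, so g and i⁺ lie in the same leaf. In both cases the node of the ticket contains g, and the first rule in step 3 forbids saving pair b. This contradiction completes the proof. ∎

## 5 Applying the Schema

The algorithm runs the schema for every shift ξ and returns the largest set found. The rest of this section proves the following bound.

**Lemma 7.** For some shift, V ≥ (1−2/q)(OPT − 45q²N) − N.

**Theorem 2.** For every fixed ε > 0, Problem 1 with unit profits has a deterministic (1+ε)-approximation algorithm that runs in time polynomial in n and K. In particular, Problem 2 has a PTAS.

*Proof.* We have N ≤ 24·OPT/q³. By Lemmas 6 and 7, the algorithm saves at least (1−1100/q)·OPT pairs. Shortening the colors costs a further factor of 1−1/q. Take q to be a sufficiently large multiple of 1/ε. ∎

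To prove Lemma 7, we start with an optimal set X and windows as in the last sentence of Lemma 1. A color is *live* if X contains one of its pairs. There are at most LN live colors, and they have at most L²N tickets. To *discard* a color is to remove all its pairs from X. We will discard at most 45qN colors, and then describe a strategy that saves all remaining pairs.

### 5.1 Creating Slack

Consider a pair whose leaves are at distance y ≥ 1. Under a random shift, its node has at least 2^{k+1} leaves with probability at most y/2^k. So it has more than yL/4 leaves with probability at most 8/L. Fix a shift for which this happens to at most 8qN pairs of live colors, saved or not, and discard those colors.

A ticket at an internal node w has, between h and i⁺, a pair of its color whose node is w. Consequently:

(7) if (h,a,i) is a ticket of a live color at w and |w| ≥ Q, then some descendant v of w with |v| = |w|/L lies strictly between the leaves x(h) and x(i⁺).

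A *boundary edge* joins packages in different leaves. Discard the colors of the at most N windows that contain a boundary edge, and remove the windows of all colors discarded so far. Call the current set X_1. Every remaining window has both ends in one leaf. Later discards do not remove windows unless we say so.

The stay of a *spans* leaf x if x(a) < x < x(e(a)). Let H(x) be the total size of the stays of X_1 that span x. They all cover one boundary edge, so H(x) ≤ K. A leaf is *crowded* if it has more than L³ packages of colors live in X_1. At most N/L leaves are crowded. Define *prices* by

π(x) = 1/K if x is crowded, and π(x) = 1/max(1,H(x)) otherwise.

The price of a node or of a set of leaves is the sum of the prices of its leaves. For packages h ≤ b put

P(h,b) = Σ_{x(h)<x≤x(b)} π(x),  P°(h,b) = Σ_{x(h)<x<x(b)} π(x).

Note that P(h,b) = P(h,a) + P(a,b) whenever h ≤ a ≤ b.

**Lemma 8.** By discarding at most 5N colors we can ensure the following, for some C with 2 ≤ C ≤ θ/(2κ).

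1. Every stay satisfies s_a·P°(a,e(a)) ≤ 1.
2. Every edge t of a leaf x satisfies ℓ′_X(t) + J(t) ≤ K − H(x)/(6L).
3. The small stays covering any edge have total size at most (1 − 1/(4L))K.
4. For packages h ≤ a ≤ b of a live color, s_a·P(h,b) ≤ C/θ² implies s_a·P(h,b) ≤ C.

*Proof.* Summed over the stays of X_1, the left side of part 1 equals Σ_x π(x)H(x) ≤ N. So part 1 costs at most N colors.

For parts 2 and 3 we use a fact about intervals. Among m intervals one can select at most m/L so that a point covered k times is covered by at least ⌊k/L⌋ selected intervals. Indeed, the constant vector 1/L is a fractional solution, and interval matrices are totally unimodular. Apply this separately to each size class [2^j, 2^{j+1}). If the intervals through a point have total size S and maximum size M, the selected ones have total size at least S/(2L) − 2M there.

For part 2, let the intervals be the sets of leaves spanned by the stays of X_1. Select also a largest stay spanning each leaf. Discard the at most 2N colors involved. At leaf x this removes spanning stays of total size at least

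max(M, H(x)/(2L) − 2M) ≥ H(x)/(6L).

Each such stay counts in the net load of every edge t of x. This is because a stay that covers t and has the color of a window containing t ends at the end of that window, hence in x.

For part 3, apply the selection to the edge sets of the small stays, at a cost of N colors. By (2), the remaining size on an edge is at most (1−1/(2L))(K+K/(8L)) + 2γK ≤ (1−1/(4L))K.

For part 4, the live colors define at most L²N values s_a·P(h,b). One of the ranges (θ^{−2k}, θ^{−2k−2}], k = 1, …, L², contains at most N of them. Discard the corresponding colors and put C = θ^{−2k}. ∎

### 5.2 Choosing the Grids

A ticket (h,a,i) is *near* if its color is live and s_a·P°(h,i⁺) ≤ 2C. Consider a near pooled ticket at w with rounded size d, and the node v from (7). Since every leaf has price at least 1/K,

(8) d·π(v) ≤ 4C and d ≤ 4CLK/|w|.

In particular, the near expensive pooled tickets at one node have at most c_q different rounded sizes.

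Let n_w be the number of tickets at w whose colors are live at this point. Then Σ_w n_w ≤ L²N. Put Γ(u) = Kπ(u)/|u| ≥ 1 and C′ = 4CL/θ. A node w with |w| ≥ Q is *special* if

- n_w > |w|/Q, or
- it has parts u and u′ with Γ(u) ≤ C′ and Γ(u′) ≥ 2C′.

Exactly the special nodes get an explicit grid. It is the common refinement of the uniform grid and a grid balanced for the n_w tickets.

**Lemma 9.** The sum of |w| over all special nodes is O(N), with a constant independent of B.

*Proof.* Nodes of the first kind contribute at most QL²N. For the second kind, put ψ(u) = |u|/Γ(u), so that 0 ≤ ψ(u) ≤ |u|. The value Γ(w) is the mean of Γ over the parts of w. By convexity, the *gain* Σ_{parts u} ψ(u) − ψ(w) is therefore nonnegative.

If y ≤ C′ and y′ ≥ 2C′, then

1/y + 1/y′ − 4/(y+y′) = (y′−y)²/(yy′(y+y′)) ≥ 1/(6C′).

Replacing these two values by their mean before applying convexity shows that a node of the second kind has gain at least |w|/(6C′Q). The sum of all gains telescopes over the levels of the tree to at most N log Q. ∎

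The *range* of a cell consists of all leaves from that of its first package to that of its last. A cell of the grid for (w,d) is *hot* if d times the price of its range exceeds θ.

**Lemma 10.** By discarding at most N colors we can ensure that no near pooled ticket has a point in a hot cell of its grid.

*Proof.* Fix (w,d) with a near pooled ticket. There are at most c_q·N/Q such combinations. Indeed, at most 2N/(Qλ) nodes have |w| ≥ Qλ, and each contributes at most |D| sizes. At most 2N/Q other nodes have pooled tickets, and each contributes at most c_q expensive sizes.

Suppose first that the grid is uniform, so that d|w| > θK and w is not special. By (8), Γ(v) ≤ C′, and so some part inside v has Γ ≤ C′. Then every part u has Γ(u) < 2C′. By (8) again, d·π(u) ≤ 8CLC′/Q ≤ θ. Thus no cell is hot.

Otherwise each cell holds at most 3M/Q+1 points of near tickets for (w,d). Here M is the number of cheap tickets for (w,d), or M = n_w in the expensive case. By (4) and the remark after (8), the values M sum to at most c_q·N over all these combinations.

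Among the near tickets for (w,d), let x_1 be the leftmost leaf of an anchor and x_2 the rightmost leaf of a point i⁺. All these tickets cross the middle of w. So every leaf strictly between x_1 and x_2 is counted in P° for one of the two extreme tickets, and these leaves have total price at most 8C/d.

It follows that at most 8C/θ+2 leaves x in [x_1,x_2] have d·π(x) > θ. None of them is crowded, since d/K ≤ 4CL/Q ≤ θ. Each therefore holds at most L³ packages of live colors. This accounts for the hot cells that lie within a single leaf.

Among the cells that meet several leaves, at most two have any given leaf in their range. So at most 16C/θ+4 of them are hot and meet [x_1,x_2].

Altogether at most c_q(1+M/Q) colors must be discarded for (w,d). The total is at most c_q·N/Q ≤ N. ∎

A near pooled ticket (h,a,i) now has s_a·π(x(i⁺)) ≤ θ, and hence s_a·P(h,i⁺) ≤ 2C+θ. Lemma 8(4) improves the latter bound:

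(9) every near pooled ticket (h,a,i) satisfies s_a·π(x(i⁺)) ≤ θ and s_a·P(h,i⁺) ≤ C.

### 5.3 Choosing the Pools

For |w| ≥ Q, let lo(w) be the largest member of D ∪ {0} that is at most θ/π(w). Let hi(w) be the largest that is at most 4C/min_v π(v), where v ranges over the descendants with |v| = |w|/L. Then lo is nondecreasing down the tree, and tickets with d ≤ lo(w) are cheap. By (8), near pooled tickets have d ≤ hi(w).

We need five nonnegative functions φ_k on the nodes, with bounds of the form Σ_w |w|φ_k(w) ≤ G_k·N. Each function is zero where it is not defined.

1. φ_1(w) = n_w/|w|, with G_1 = L².
2. φ_2(w) = 1 if w is special, with G_2 = O(1) by Lemma 9.
3. φ_3(w) is the number of d ∈ D with lo(w) < d ≤ hi(w), with G_3 = c_q·λ.
4. φ_4(w) is the total rounded size of the cheap tickets at w, with G_4 = L²θK by (4).
5. If u is a part of w, then φ_5(u) is the total rounded size of the near expensive tickets (h,a,i) at w that have i or i⁺ in u. By (8) each ticket contributes at most 8CLK/Q to the sum, so G_5 = c_q·K/Q.

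To verify G_3, note that φ_3(w) ≤ c_q(1 + Σ_v log(π(w)/π(v))), with v as above. Since |w| = L|v|, we can charge L·log(π(w)/π(v)) to each leaf of v. The charges to a leaf x telescope along its path to at most

L·log L·log(π(root)/π(x)) ≤ L·log L·log(NK) ≤ c_q·λ.

A node is *pruned* if, for some k, the sum of φ_k on the path from the root to that node exceeds L·G_k. Descendants of pruned nodes are pruned. The maximal pruned nodes have at most 5N/L leaves in total. Discard every color that has a pair of X inside a pruned node. By (3), there are at most 5N such colors.

Give a pool to every unpruned node with |w| ≥ Q, using the thresholds and grids above. Open exactly the types that contain a near ticket. The bounds on φ_2 and φ_3 show that, for large B, the budget for types and explicit grids is respected.

**Lemma 11.** A pooled ticket of a live color at an unpruned node is open if and only if it is near.

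*Proof.* Near tickets are open by construction. A free ticket at w has s_a·π(w) ≤ θ, so it is near. Finally, suppose (h′,a′,i′) has the same type as a near ticket (h,a,i). The cells containing h and i⁺ are not hot, so (9) gives

s_{a′}·P°(h′,i′⁺) ≤ 2θ + d·P(h,i⁺) ≤ 2θ + (1+κ)C ≤ 2C. ∎

The pools determine which packages are heads. We next check that every pair of X can be saved by some head.

**Lemma 12.** Let i have a live color, and let g be the last head of that color with g ≤ i. Then g commands i, and s_i·P(g,i) ≤ C.

*Proof.* The first package of a color is a head, so g exists. We use induction on i, the case i = g being trivial. If i > g, then i has a witness (h,a,i⁻). By Lemma 11 and (9), s_a·P(h,i) ≤ C.

Suppose h > g. Then g < a < i, and the induction hypothesis gives s_a·P(g,a) ≤ C. Hence s_a·P(g,i) ≤ 2C, and the ticket (g,a,i⁻) is near. Its node contains that of (h,a,i⁻), so the ticket is pooled and its node is unpruned. By Lemma 11 it is also a witness.

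We may therefore assume h ≤ g, and then g commands i. Moreover s_i·P(g,i) ≤ (s_a/θ)·P(h,i) ≤ C/θ. Lemma 8(4) completes the proof. ∎

### 5.4 Choosing the Moves

The strategy saves exactly the pairs of X, regardless of the coins. It lists exactly the exact tickets that it uses, and marks a listed ticket (h,a,i) with e(i). This is well defined from left to right, because A_g depends only on tickets for pair g⁻. By (3), a node w lists at most qL|w| tickets.

For a saved pair i, call a ∈ A_i, and the ticket used for it, *real* if X holds a over pair i. Otherwise call it a *ghost*.

**Lemma 13.** Every ticket the strategy uses is available. If a ∈ A_i is a ghost, then s_a < θs_g for some package g held over pair i, and s_a times the price of the leaves x(i), …, x(i⁺) is at most 3θ.

*Proof.* Consider a ghost a ∈ A_i. Let g be the first package in the run of i with a ∈ A_g, and put e = e(i). Then g is a head and a is not in this run.

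No ticket (h,a,g⁻) is listed, since otherwise pair g⁻ would be saved and a would belong to A_{g⁻}. So some ticket (h,a,g⁻) is open, and therefore near. It is not a witness, so s_a < θs_g. By (9) and Lemma 8(1),

s_a·P(h,g) ≤ C,  s_a·π(x(g)) ≤ θ,  s_a·P°(g,e) ≤ θ.

Thus s_a·P°(h,e) ≤ C+θ. The ticket (h,a,e⁻) is therefore near and pooled, and (9) gives s_a·π(x(e)) ≤ θ. Adding the three bounds of θ proves the claim about ghosts.

For availability, consider a used ticket (min(g′,a),a,i), where g′ commands i. If it is exact, it is listed. Otherwise it is pooled, and its node is unpruned because the saved pair i lies inside it. By Lemma 11 it suffices to show that the ticket is near.

If a is a ghost, then a < g′ and s_a·P°(a,i⁺) ≤ C+θ by the above. If a is real, then s_a·P°(a,i⁺) ≤ 1 by Lemma 8(1). When a > g′, moving the anchor from a to g′ adds at most s_a·P(g′,a) ≤ C, by Lemma 12. In all cases the total is at most 2C. ∎

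A type T that is used m_T times receives k_T = ⌊m_T/U_T⌋ tokens. On any path the number of tokens is at most Σ n_w/U_w ≤ LBλ·L³ ≤ B²λ, where the sum is over unpruned nodes. So the whole budget is respected.

The tokens reserve no more than if each used graded ticket reserved its rounded size on the edges of its type. We use this upper bound from now on. Discarding further colors leaves the open types unchanged, and only removes used tickets and tokens.

### 5.5 Passing the Capacity Test

For a leaf x, let E(x) be the sum of the following terms.

- The size of each free ticket at a node containing x.
- The rounded size of each used graded ticket for which x is in the range of the cell of i or of i⁺.
- κs_a for each used graded ticket (h,a,i) with x(i) < x < x(i⁺).
- The size of each ghost ticket (h,a,i) with x(i) ≤ x ≤ x(i⁺).

With the windows of Section 5.1, we claim:

(10) the non-exempt space reserved on an edge t of x is at most ℓ′_X(t) + E(x).

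The terms of E(x) account for free tickets, for ghosts, and for the rounding of sizes and endpoints. What remains are the true sizes of the real listed or graded tickets covering t. These are counted in ℓ′_X(t), unless t lies in a window (r,b) of their color. In that case their run ends at b, and i⁺ lies in x. A listed ticket is then exempt, and a graded ticket is counted in full by the second term. This proves (10).

Now consider Σ_x π(x)E(x). A free ticket contributes at most θ through the first term. A used ticket contributes at most 2θ + 2κC + 3θ ≤ 6θ through the other terms, by Lemmas 10, 11 and 13. Free tickets are cheap, so (4) bounds the sum by 7θL²N. Hence at most 42θL³N ≤ N/L leaves have π(x)E(x) > 1/(6L). Call these leaves and the crowded leaves *bad*.

For each bad leaf, remove its windows and discard every color with a big stay that covers one of its edges. Fewer than L of these stays have both ends in the leaf, by (3). The others cover one of two boundary edges, so there are at most 2/γ = 16qL of them. In total we discard at most 34qN colors. Every other leaf keeps its windows, and there are at most L³ of them because the leaf is not crowded.

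**Lemma 14.** The strategy passes every capacity test.

*Proof.* Let t be an edge of a leaf x. If x is not bad, then E(x) ≤ max(1,H(x))/(6L). By (10) and Lemma 8(2), the tested quantity is less than K+1. It is an integer, so it is at most K.

Suppose x is bad. Then J(t) = 0, and all stays covering t are small. We split the reservations on t into three groups.

The first group consists of the listed tickets and the used expensive graded tickets that cover t. By Lemma 13, the ghost tickets covering t have total size at most qθ times that of the real ones. By Lemma 8(3), this group reserves at most

(1+κ)(1+qθ)(1−1/(4L))K ≤ (1−1/(8L))K.

The second group consists of the cheap pooled tickets. Pools exist only at unpruned nodes, so this group reserves at most L·G_4 = K/L².

The third group consists of the used expensive graded tickets that reserve space on t without covering it. These tickets are near. For each of them, package t lies in the same cell as i or i⁺, and hence in the same part of the ticket's node.

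Let u be the lowest unpruned node containing t. If there is none, the third group is empty. For a node w containing t with |w| ≥ Q|u|, the part containing t is unpruned. All such nodes together therefore contribute at most L·G_5 = c_q·K/Q.

At most log Q other unpruned nodes w contain t. If w is not special, at most n_w ≤ |w|/Q tickets are used at w. If w is special, then n_w ≤ L³|w|, so the cell of t holds at most 4L³|w|/Q points of these n_w tickets. Each point belongs to at most L tickets. In both cases (8) shows that w contributes at most c_q·K/Q.

The total is at most (1 − 1/(8L) + 1/L² + c_q(log Q)/Q)·K, which is at most K for large Q. ∎

*Proof of Lemma 7.* The number of discarded colors is at most

(8qN + N) + 5N + N + 5N + 34qN ≤ 45qN.

So |X| ≥ OPT − 45q²N. The strategy is legal by Lemmas 12–14 and because every mark is the last package of a run. The fines for a type T total at most |Δ_T| + U_T − 1. As in Lemma 6, the final value of Ψ has expectation at most |X|/q. By (5) and (6), the expected total fine is at most |X|/q + N. Hence V ≥ (1−2/q)|X| − N. ∎

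## 6 Sizes Written in Binary

We finally show that the dependence on K in Theorem 2 cannot be reduced to a polynomial in log K. We use the theorem of Alimonti and Kann [14] that maximum independent set in cubic graphs is APX-hard. In particular, unless P = NP, it cannot be approximated in polynomial time within some constant greater than 1.

**Theorem 3.** There is an ε_0 > 0 such that, unless P = NP, Problem 1 with unit profits and binary sizes has no polynomial-time (1+ε_0)-approximation algorithm.

*Proof.* Let G be a cubic graph with edges e_1, …, e_m and independence number α. Since α is at least a quarter of the number of vertices, m ≤ 6α. Put K = 2^{m+2}, and create the following colors.

- For each vertex v, packages v′, v″ of sizes 3K/4 and 1.
- For each endpoint v of each edge e_j, packages a′_{vj}, a″_{vj}, a‴_{vj} of sizes 3K/4, 2^{m−j} and 1. We call this an *incidence* color.
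- For each j, *guard* packages g′_j, g″_j of sizes K − 2^{m−j+1} + 1 and 1.

The sequence starts with one block for each vertex v. If the edges at v are e_j, e_k and e_l, this block is

v′, a′_{vj}, a″_{vj}, a′_{vk}, a″_{vk}, a′_{vl}, a″_{vl}, v″.

It continues, for j = 1, …, m and e_j = uv, with the block g′_j, g″_j, a‴_{uj}, a‴_{vj}. Between every two consecutive packages we insert a *separator*, which has size K+1 and a color of its own.

By (1), no later package is output before a separator z. So every run that crosses z is output after it, and ℓ_X(z−1) = ℓ_X(z) ≤ K. Hence a set X is feasible exactly when its load is at most K on every edge.

Let I be an independent set. Save the pairs of the vertices in I and of all guards. For each edge e_j = uv, name its endpoints so that v ∉ I, and save the first pair of a_{vj} and the second pair of a_{uj}. The load in the vertex blocks is below 3K/4 + 2^m = K. While guard j is held, the other stays have total size Σ_{k≥j} 2^{m−k} = 2^{m−j+1} − 1. So the set is feasible, and the optimum is at least α + 3m.

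Conversely, let X be feasible. If both pairs of an incidence color are saved, its first package is held past g′_1. This can happen for at most one color, so after removing at most one pair it happens for none.

For e_j = uv, the guard and the two second pairs cannot all be saved, since together they need space K+1. So at most three of the five pairs belonging to e_j are saved, and at most two if neither first pair is saved.

Let I be the set of vertices whose pairs are saved, and let m_I be the number of edges inside I. No first pair of an incidence color at a vertex of I is saved. Therefore |X| − 1 ≤ |I| + 3m − m_I. Deleting from I one endpoint of each edge inside it leaves an independent set of size at least |X| − 3m − 1.

A (1+ε)-approximation thus yields an independent set of size at least α − ε(α+3m) − 1 ≥ (1−19ε)α − 1. Graphs with bounded α have bounded size and can be solved exactly, so the theorem follows from [14]. ∎
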